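# One-Layer Convolutional Acceptors Have No Decidable Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which languages can be accepted by a convolutional network with one layer of filters, max pooling over time, and a linear output unit. Merrill (2019) placed this class between the strictly local and the regular languages. We show that no effective criterion closes the gap: it is undecidable whether the union of two given strictly local languages belongs to the class. This holds for grammars over 20-grams when the alphabet is part of the input, and for a binary alphabet when the $n$-gram length is part of the input. When an acceptor exists, neither the width nor the number of filters it needs is bounded by a computable function of the size of the grammars. The lower bounds allow arbitrary real weights and any nondecreasing activation. They depend on the linear output, since a hidden layer after pooling makes every such union easy to accept.

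## 1 Introduction

Convolutional networks (CNNs) are among the simplest neural models applied to text. In the standard classifier (Kim, 2014), each filter scores all $n$-grams of the input, max pooling keeps its best score, and a linear unit combines the results. Such a network has finite state, so one might expect automata theory to describe its abilities completely.

Merrill (2019) began this description. Writing $L(\mathrm{CNN})$ for the languages these networks accept, $\mathrm{SL}$ for the strictly local languages and $\mathrm{RL}$ for the regular languages, he showed that

$$\mathrm{SL}\subseteq L(\mathrm{CNN})\subsetneq \mathrm{RL},$$

and suggested seeking a characterization in the subregular hierarchy. The classical levels of that hierarchy come with algorithms. Given an automaton, one can decide whether its language is star-free (Schützenberger, 1965), locally testable (Brzozowski and Simon, 1973; McNaughton, 1974), or piecewise testable (Simon, 1975).

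We know of no such result for CNNs, and the survey of Ackerman and Cybenko (2020) reports the same two bounds. Schwartz et al. (2018) identify individual filters with weighted automata. Hayashi and Kamigaito (2025) show that subregular languages are linearly separable when products of features are available, but a pooling layer does not supply such products directly. Jacovi et al. (2018) observe that a trained filter often responds to several different families of $n$-grams. Filters of this kind are central to our proofs.

This paper shows that $L(\mathrm{CNN})$ differs from every class with decidable membership, even among unions of two strictly local languages. We first describe networks in terms of windows (Section 2) and find what they need in order to accept a union (Section 3). We then turn each Turing machine $M$ into a union $L_M$ of two strictly 20-local languages (Section 4). A CNN accepts $L_M$ exactly when $M$ halts. If $M$ halts after $T$ steps, the least possible filter width is $T^2/2+O(T)$, and $\Omega(T)$ filters are necessary at any width (Section 5).

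Several ingredients are classical. Comparing two pairs of inputs with equal sums is the summability test of threshold logic (Elgot, 1961). Checking a computation against a shifted copy of itself is familiar from multi-head automata (Rosenberg, 1966). Non-recursive gaps in description size go back to Meyer and Fischer (1971) and Hartmanis (1980). Undecidable classes of regular languages have been obtained from semigroup theory (Albert et al., 1992), and Chen et al. (2018) prove undecidability results for recurrent networks, which can simulate Turing machines. In our setting, both the languages and the networks are finite-state. The computation arises from the question of which patterns can share a filter.

## 2 Introducing the Window Analysis

Languages are sets of nonempty strings over a finite alphabet $\Sigma$, and $\#\notin\Sigma$ is a padding symbol. A *factor* is a contiguous substring. A language is *strictly $n$-local* if it consists of the strings $w$ for which $\#w\#$ avoids a given list of forbidden factors. Each forbidden factor has length at most $n$ and contains a letter of $\Sigma$.

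**Definition 2.1 (Filter).** Fix a width $r=2k+1$. The *windows* of $w$ are the length-$r$ factors of $\#^kw\#^k$. A *filter* is a function

$$\phi(W)=b+\sum_{t=1}^r\phi_t(W_t)$$

with real values $b$ and $\phi_t(a)$. Its pooled value $\phi^+(w)$ is its maximum over the windows of $w$.

These are exactly the affine functions of a one-hot window. Padding with zero vectors gives the same functions, since constants can be moved into $b$.

**Definition 2.2 (CNN acceptor; Merrill, 2019).** A CNN acceptor with filters $\phi_1,\dots,\phi_m$ outputs

$$\sigma\Big(b+\sum_{j=1}^m a_j\tanh\phi_j^+(w)\Big),$$

where $\sigma$ is the logistic function. It *asymptotically accepts* $L$ if, when all its parameters are multiplied by $N\to\infty$, its output converges pointwise to the indicator of $L$. These languages form the class $L(\mathrm{CNN})$.

Our lower bounds also cover networks that are not saturated.

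**Definition 2.3 (Additive acceptor).** An additive acceptor has filters $\phi_1,\dots,\phi_m$ and arbitrary functions $f_j:\mathbb R\to\mathbb R$. It accepts $w$ if

$$\Lambda(w)=\sum_{j=1}^m f_j\big(\phi_j^+(w)\big)>0 .$$

This includes one-layer CNNs with finite weights, learned embeddings, and any nondecreasing activation, such as ReLU. By a *network* we mean an acceptor of either kind.

A *halfspace* is the set of length-$r$ strings on which some nowhere-zero filter is positive. Let $[H](w)$ be $1$ if $w$ has a window in $H$, and $0$ otherwise.

**Lemma 2.1 (Normal form).** *The following are equivalent.*

1. *$L\in L(\mathrm{CNN})$.*
2. *An additive acceptor accepts $L$.*
3. *Some expression $b+\sum_j a_j[H_j]$, with rational coefficients and halfspaces of a common width, is positive on $L$ and negative elsewhere.*

*Proof.* The vector of pooled values ranges over a finite set. Under (1), a single large $N$ is therefore correct on all strings, which gives (2).

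Under (2), each $f_j(\phi_j^+)$ is an affine combination of the indicators $[\phi_j>\theta]$, where $\theta$ ranges over the midpoints between consecutive values of $\phi_j$. Lowering the constant term slightly makes all inequalities strict. A small perturbation then makes the coefficients rational, which gives (3).

Under (3), replace $[H_j]$ by $(1+\tanh\phi_j^+)/2$, where $\phi_j$ defines $H_j$. At scale $N$, the argument of $\sigma$ is $N(b+\sum_ja_j[H_j]+o(1))$, which gives (1). ∎

Acceptance depends only on the set of windows, so every language in $L(\mathrm{CNN})$ is locally testable.

## 3 Unions of Local Languages

To reject a string from a union, a network must notice that both grammars have been violated. We show that this can force a single filter to respond to two different violations.

**Definition 3.1 (Crossing).** Let $U,V$ have equal length. Strings $C,C'$ form a *crossing* of $U,V$ if they result from exchanging $U_t$ and $V_t$ at some set of positions $t$.

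For every crossing and every filter,

$$\phi(U)+\phi(V)=\phi(C)+\phi(C').\tag{1}$$

**Definition 3.2 (Test family).** A test family consists of strings $w_S$, for $S\subseteq\{1,2,3,4\}$, and sets $\mathcal B,\mathcal U_1,\dots,\mathcal U_4$ such that the set of windows of $w_S$ is $\mathcal B\cup\bigcup_{i\in S}\mathcal U_i$.

**Lemma 3.1 (Shared filter).** *Suppose that a network accepts $w_{\{1,2\}}$ and $w_{\{3,4\}}$ and rejects $w_{\{1,3\}}$ and $w_{\{2,4\}}$. Then it has a filter $\phi$ for which there are $i\ne j$, $U\in\mathcal U_i$ and $V\in\mathcal U_j$ with*

$$\min\{\phi(U),\phi(V)\}>\max_{W\in\mathcal B}\phi(W).$$

*In particular, no crossing of $U,V$ has both of its strings in $\mathcal B$.*

*Proof.* For a CNN acceptor, fix a scale $N$ at which the four strings are classified correctly. Scaling does not affect the conclusion, so it suffices to treat additive acceptors.

Suppose that no such filter exists. For each filter, at most one of the sets $\mathcal U_i$ then contains a window scoring above all of $\mathcal B$. Thus $\phi^+(w_S)$ depends on the membership in $S$ of at most one index. Each index lies in exactly one of $\{1,2\},\{3,4\}$ and in exactly one of $\{1,3\},\{2,4\}$. Hence

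$$\Lambda(w_{\{1,2\}})+\Lambda(w_{\{3,4\}})=\Lambda(w_{\{1,3\}})+\Lambda(w_{\{2,4\}}).$$

The left side is positive and the right side is not, a contradiction. The last claim follows from (1). ∎

A small example shows how the lemma is used.

**Theorem 3.1 (Union counterexample).** *Over $\{a_1,a_2,a_3,a_4,\diamond\}$, consider the strings that avoid both $a_1a_1$ and $a_2a_2$, or avoid both $a_3a_3$ and $a_4a_4$. This union of two strictly 2-local languages is not in $L(\mathrm{CNN})$.*

*Proof.* Fix $r$. Let $w_\emptyset$ list all length-$r$ strings with no factor $a_ia_i$, with $\diamond^r$ between them and at both ends. Let $\mathcal B$ be its set of windows. Form $w_S$ by appending $a_ia_i\diamond^r$ for each $i\in S$. This is a test family in which $\mathcal U_i$ consists of the windows in $\diamond^*a_ia_i\diamond^*$.

For $i\ne j$, exchange $U\in\mathcal U_i$ and $V\in\mathcal U_j$ at all even positions. Neither result contains a doubled $a_h$, so both lie in $\mathcal B$. Lemma 3.1 excludes every network of width $r$. ∎

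Here a crossing always exists. In the next section, its existence will depend on a computation.

## 4 Turing Machines as Local Languages

### 4.1 Tableaux

Let $M$ be a deterministic Turing machine that starts on a blank one-way infinite tape and never moves off its left end. Let $T\le\infty$ be its number of steps before halting. By adding idle steps, we assume $T\ge3$.

A *cell* holds a tape symbol, together with the state if the head is there. Write $\square$ for a blank cell without the head. Let $\Gamma$ consist of the cells, a *dot* $\bullet$, and a *filler* $\bot$. A *track* is a map $\mathbb Z\to\Gamma$.

The *row* $\rho_n$ lists the first $n+2$ cells after $n$ steps, where a halted configuration stays unchanged. Its last cell is $\square$. Since $M$ acts locally, there is a map $g:\Gamma^3\to\Gamma$ such that $\rho_{n+1}$ results from applying $g$ to the successive trigrams of $\bullet\rho_n\bullet$ and appending $\square$.

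**Definition 4.1 (Tableau).** The tableau is the track $z$ with $z_t=\bot$ for $t\le10$ and

$$z_{11}z_{12}\cdots=\bullet\,\rho_0\bullet\rho_1\bullet\rho_2\bullet\cdots .$$

The dot after $\rho_n$ has position

$$e_n=11+\tfrac12(n+1)(n+6).$$

Thus $e_{-1}=11$ is the first dot, $e_1=18$, $e_2=23$, and $e_n-e_{n-1}=n+3$. The *truncation* $z^{(n)}$ replaces everything after position $e_n$ by $\bot$.

### 4.2 The Scanner

**Definition 4.2 (Checker).** The checker reads tracks $x,y$ from left to right. Its states are *idle*, *armed* and *active*. It *fails* at time $t$ if one of the following holds.

- **(F1)** $x_t$ contains a halting state.
- **(F2)** It is active, $y_t\ne\bullet$, and $x_t\ne g(y_{t-1}y_ty_{t+1})$.
- **(F3)** It is active, $y_t=\bullet$, and $x_tx_{t+1}\ne\square\bullet$.

Otherwise it follows the first applicable rule.

1. If $x_{t-1}=y_t=\bullet$, it becomes armed.
2. If it is armed and $x_t=y_t=\bullet$, it becomes active.
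3. If $x_t=\bullet$ or $y_t=\bullet$, it becomes idle.
4. It keeps its state.

Informally, the checker waits until a row of $x$ ends together with a row of $y$ that is one cell shorter. It then verifies that the next row of $x$ is the successor of the next row of $y$.

The *scanner* runs one checker on $(x,y)$ and another on $(y,x)$, and fails when either does. We number its states $1,\dots,9$.

### 4.3 The Language

The alphabet $\Sigma_M$ has a letter $(i,u)$ for every *color* $i\in\{1,2,3,4\}$ and every *view* $u\in\Gamma^{41}$. It also has a *star* $\star_i$ of each color, with view $z_{-20}\cdots z_{20}$, and an uncolored spacer $\diamond$.

The *spelling* of a track $x$ in color $i$ has the letter $(i,x_{t-20}\cdots x_{t+20})$ at position $t$. A *run* is a maximal factor consisting of letters of one color.

**Definition 4.3 (Well-formed string).** A string over $\Sigma_M$ is well formed if it meets three conditions.

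- **(W1)** When adjacent letters have the same color, the last 40 symbols of the first view are the first 40 symbols of the second.
- **(W2)** A run of length at least 10 has no colored neighbor, and its last letter has view $\bot^{41}$.
- **(W3)** Suppose that two adjacent runs have lengths $q,q'\le9$, with a colored letter directly before the first and directly after the second. Place the last letter of the first run at time $0$ and the next letter at time $1$. Their views determine two tracks on $[-19,20]$, of which $x$ is the one with the smaller color. When the scanner starts in state $q$ and reads times $-q+1,\dots,0$, it must reach state $q'$ without failing.

A long run therefore spells one track. A string that alternates between two colors spells two tracks, and its run lengths record a successful pass of the scanner over them.

**Definition 4.4 (Language of a machine).** An *$i$-marker* is $\star_i$ followed by nine letters of color $i$. Let $A_{ij}$ be the set of well-formed strings with no $i$-marker and no $j$-marker. Then

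$$L_M=A_{12}\cup A_{34}.$$

Every condition above forbids factors of length at most 20. Thus $A_{12}$ and $A_{34}$ are strictly 20-local. Their grammars are computable from $M$ and have size $|\Gamma|^{O(1)}$.

## 5 Convolutional Acceptance

### 5.1 Network Size

**Theorem 5.1 (Size lower bound).** *If a network of width $r$ with $m$ filters accepts $L_M$, then $T<\infty$, and*

$$r>\frac{T^2}{2},\qquad m\ge\frac{T-2}{192}.$$

The proof is in Appendix B. Consider two windows that spell the tableau in different colors. As long as the computation they show is correct and unfinished, the scanner succeeds at every alignment. Its states tell us where to cut the windows to obtain a well-formed crossing without markers. Lemma 3.1 then forces a filter to see the point where the computation stops.

**Theorem 5.2 (Size upper bound).** *If $T<\infty$, then $L_M$ is asymptotically accepted by a CNN acceptor with $|\Gamma|^{O(1)}T^2$ filters of width at most*

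$$\frac{T^2}{2}+\frac{7T}{2}+33 .$$

The proof is in Appendix C. The tracks following two markers must eventually show an error or a halting state, so some alignment makes the scanner fail. At that alignment, the markers can be detected by halfspaces $P$ and $Q$ whose union is also a halfspace. The linear output can then compute their conjunction, because

$$[P]\,[Q]=[P]+[Q]-[P\cup Q].\tag{2}$$

The large alphabet can be removed at the price of longer forbidden factors (Appendix D).

**Theorem 5.3 (Binary alphabet).** *From $M$ one can compute two strictly local grammars over $\{0,1\}$ whose union $L'_M$ is in $L(\mathrm{CNN})$ exactly when $T<\infty$. Both lower bounds of Theorem 5.1 hold for $L'_M$.*

### 5.2 Undecidability

**Theorem 5.4 (No decidable characterization).** *Deciding whether a language is in $L(\mathrm{CNN})$ is complete for the recursively enumerable sets, for each of the following kinds of input:*

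1. *the union of two strictly 20-local grammars over a given alphabet;*
2. *the union of two strictly local grammars over $\{0,1\}$;*
3. *a deterministic finite automaton over $\{0,1\}$.*

*In each case, no computable function of the input size bounds the least width, or the least number of filters, over the inputs that have an acceptor.*

*Proof.* Every halfspace is defined by a rational filter, so we can enumerate the expressions in Lemma 2.1(3). Each converts effectively to a finite automaton, which can be compared with the input. The problem is thus recursively enumerable.

Theorems 5.1–5.3 reduce halting on blank tape to cases (1) and (2), and hence to (3). A computable bound on either resource would give a computable bound on $T$ for halting machines, which would decide the halting problem. ∎

The linear output is essential. Suppose that we allow two hidden $\tanh$ units after pooling. With one filter per forbidden factor, each hidden unit can test one of the two grammars, as in Merrill's construction for $\mathrm{SL}$. The output takes their disjunction. This accepts every $L_M$ with width at most 39 and $|\Gamma|^{O(1)}$ filters. Removing those two units therefore has a cost that no computable function bounds, even when the removal is possible.

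## 6 Conclusion

We have shown that the known bounds on one-layer max-pooled CNNs with a linear output cannot be tightened to a decidable characterization. Every strictly local language has an acceptor, but for a union of two, finding out whether an acceptor exists is as hard as the halting problem. In particular, no effectively enumerable family of impossibility arguments covers all the regular languages that these networks fail to accept.

These are worst-case results about exact acceptance, and they do not imply that the patterns of natural language require wide filters. We also leave open the least $n$ for which the problem is undecidable on unions of strictly $n$-local languages.

## A Scanner Lemmas

**Lemma A.1 (Error detection).** *Suppose that $T<\infty$ and that $x,y$ agree with $z$ on $[-20,20]$. Let $p$ be the least $t>20$ such that $x_t\ne z_t$, or $y_t\ne z_t$, or $z_t$ contains a halting state. Then $p<e_T$.*

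*After exchanging $x$ and $y$ if necessary, there is an integer $d$ with $0\le2d\le p-11$ and the following property. The checker on $x$ and $y'_t=y_{t-d}$ fails by time $p$, from any starting state, provided that it begins reading no later than time $d+11$. For each $p$, at most two values of $d$ are needed.*

*Proof.* The first halting cell of $z$ lies in $\rho_T$, strictly between $e_2$ and $e_T$. Hence $p<e_T$. If $x_p=y_p=z_p$, take $d=0$ and apply (F1).

Otherwise, assume that $x_p\ne z_p$. Choose $n\ge1$ with $e_n<p\le e_{n+1}$, and put

$$d=n+3,\qquad s=e_{n-1}+1=e_{n-2}+d .$$

Then $s\ge d+11$ and $p\ge e_n+1=s+d\ge2d+11$.

Both tracks agree with $z$ on $[-20,p-1]$. In particular, $x_{s-1}=y'_s=\bullet$. Unless it has failed, the checker becomes armed at time $s$. The next dot of both $x$ and $y'$ is at time $e_n$, where it becomes active.

On $[e_n,e_{n+1}-1]$, the track $y'$ reads $\bullet\rho_n\bullet$. Neither track has a dot strictly between $e_n$ and $\min(p,e_{n+1}-1)$, so the checker is still active when it reaches the latter time. If $p\le e_{n+1}-2$, then

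$$g(y'_{p-1}y'_py'_{p+1})=z_p\ne x_p,$$

and (F2) applies. Otherwise $x$ differs from $z$ at one of the positions $e_{n+1}-1,e_{n+1}$, where $z$ reads $\square\bullet$. Then (F3) applies at time $e_{n+1}-1\le p$. ∎

**Lemma A.2 (Failures on truncations).** *Let $2\le n,n'<T$ and $\nu=\min(n,n')$. Run the scanner on*

$$x_t=z^{(n)}_{t-a},\qquad y_t=z^{(n')}_{t-b},$$

*starting at any time with both checkers idle. If it fails at time $t$, then*

$$|a-b|\in\{\nu+3,\nu+4\}\quad\text{and}\quad t-\min(a,b)>e_\nu .$$

*Proof.* Neither track contains a halting cell. By symmetry, we may assume that the checker on $(x,y)$ fails while active. There are then times $s<s'<t$ such that it used rule 1 at $s$, rule 2 at $s'$, and rule 4 at all other times between $s$ and $t$.

Dots are never adjacent in a truncation. Thus $s-1,s'$ are consecutive dots of $x$, and $s,s'$ are consecutive dots of $y$. The enclosed rows differ in length by one, so they are $\rho_{h+1}$ and $\rho_h$ for some $h$ with $h+1\le n$ and $h\le n'$. Consequently,

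$$s'=a+e_{h+1}=b+e_h,\qquad b-a=h+4 .$$

If $h+1<n$ and $h<n'$, then $x$ continues with $\rho_{h+2}\bullet$ and $y$ continues with $\rho_{h+1}\bullet$. The time $t$ is no later than the next dot of $y$, so neither (F2) nor (F3) can hold. Therefore $h+1=n$ or $h=n'$, which gives $h\in\{\nu-1,\nu\}$. Finally, $t-a>e_{h+1}\ge e_\nu$. ∎

## B Lower Bound Lemmas

Fix a length $r$. For $2\le n<T$, let $Z_{i,n}$ be the spelling of $z^{(n)}$ in color $i$, with the letter at position $0$ replaced by $\star_i$. This preserves the view, since $e_n>20$. Let $\mathcal U_{i,n}$ be the set of length-$r$ factors of $Z_{i,n}$ that contain the star. For such a factor $U$, let $\pi(U)\in\{1,\dots,r\}$ be the index of the star.

A string is *harmless* if it is well formed, consists of colored letters, and has no run of length at least 10. A harmless string may contain stars, but it contains no marker.

**Lemma B.1 (Harmless crossing).** *Let $U\in\mathcal U_{i,n}$ and $V\in\mathcal U_{j,n'}$, where $i<j$, and let $\nu=\min(n,n')$. If $U,V$ have no crossing into two harmless strings, then*

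$$|\pi(U)-\pi(V)|\in\{\nu+3,\nu+4\}\quad\text{and}\quad r>e_\nu .$$

*Proof.* The views of $U$ and $V$ come from the tracks of Lemma A.2 with $a=\pi(U)$ and $b=\pi(V)$. Start both checkers idle and read times $1,\dots,r$. If the scanner fails, that lemma gives the conclusion.

Otherwise, let $q_0$ be its starting state and $q_t$ its state after time $t$. Put $t_0=0$, and put $t_{h+1}=t_h+q_{t_h}$ as long as $t_h<r$. On the block $(t_h,t_{h+1}]\cap[1,r]$, let $C$ copy $U$ if $h$ is even and $V$ if $h$ is odd. Let $C'$ make the opposite choices.

The runs of $C$ and $C'$ are exactly these blocks, so they have length at most 9 and (W2) holds. Condition (W1) is inherited from $U$ and $V$. Two runs to which (W3) applies are complete blocks, of lengths $q_{t_h}$ and $q_{t_{h+1}}$. The scanner passes from the first of these states to the second while reading the first block, as (W3) requires. Thus $C,C'$ are harmless, contrary to the hypothesis. ∎

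*Proof of Theorem 5.1.* Fix $n$ with $2\le n<T$. Let $R_i^\star$ be the factor of $Z_{i,n}$ on positions $-r,\dots,e_n+r+21$. Let $R_i$ be the same string with the ordinary letter restored at position $0$. Both end with the view $\bot^{41}$.

Let $w_\emptyset$ list all harmless strings of length $r$, followed by $R_1,\dots,R_4$, with $\diamond^r$ between the pieces and at both ends. Let $\mathcal B$ be its set of windows. Form $w_S$ by appending $R_i^\star\diamond^r$ for each $i\in S$.

The windows containing the star of an appended piece $R_i^\star$ are exactly $\mathcal U_{i,n}$. Every other window meeting that piece also occurs at $R_i$. We therefore have a test family. Moreover, $w_S$ is well formed and has an $i$-marker exactly when $i\in S$. Thus $w_{\{1,2\}},w_{\{3,4\}}\in L_M$, while $w_{\{1,3\}},w_{\{2,4\}}\notin L_M$.

Lemma 3.1 gives a filter $\phi$, colors $i<j$, and windows $U_n\in\mathcal U_{i,n}$ and $V_n\in\mathcal U_{j,n}$ that both score above every harmless string of length $r$. By (1), they have no harmless crossing. Lemma B.1 gives $r>e_n$. Since this holds for all $2\le n<T$, we conclude that $T<\infty$ and

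$$r>e_{T-1}>T^2/2 .$$

To count filters, fix a triple $(\phi,i,j)$ and let $I$ be the set of $n$ for which it was chosen. Suppose that $I$ is nonempty, and write $D_n=\{\pm(n+3),\pm(n+4)\}$. The harmless strings do not depend on $n$. For all $n,n'\in I$, equation (1) and Lemma B.1 therefore give

$$\pi(U_n)-\pi(V_{n'})\in D_{\min(n,n')} .$$

With $\nu=\min I$, it follows that $\pi(U_n)\in\pi(V_\nu)+D_\nu$ and $\pi(V_n)\in\pi(U_\nu)+D_\nu$. The difference $\pi(U_n)-\pi(V_n)$ thus takes at most 16 values on $I$. It also belongs to $D_n$, and any integer belongs to $D_n$ for at most two $n$. Hence $|I|\le32$. There are $6m$ triples and $T-2$ values of $n$, so $T-2\le192m$. ∎

## C Upper Bound Lemmas

Assume that $T<\infty$. Put $k=\lceil(e_T+17)/2\rceil$ and $r=2k+1$. Then $k\ge23$, and $r\le e_T+19$ satisfies the bound in Theorem 5.2.

**Lemma C.1 (Joint detection).** *Let $w$ be well formed, with an $i$-marker and a $j$-marker, where $i\ne j$. There are sets $P,Q$ of length-$r$ strings with the following properties.*

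1. *$P$, $Q$ and $P\cup Q$ are halfspaces.*
2. *$[P](w)=[Q](w)=1$.*
3. *Every well-formed string with $[P]=[Q]=1$ has an $i$-marker and a $j$-marker.*

*As $w$ varies, at most $|\Gamma|^{O(1)}T^2$ pairs $(P,Q)$ are needed.*

*Proof.* Follow each marker to the end of its run, numbering its star $0$. By (W1), the views assemble into tracks $x$, for color $i$, and $y$, for color $j$. We extend them by $\bot$ where they are undefined. Both agree with $z$ on $[-20,20]$. Take $p,d$ from Lemma A.1, exchanging $(x,i)$ and $(y,j)$ if necessary.

By (W2), each run ends at some position $e\ge9$ with view $\bot^{41}$. Neither track has a filler in $[11,p-1]$, so $e\ge p+20$. We can therefore define $U_t$, for $0\le t\le p+18$, as letter $t$ of the first run. Similarly, define $V_t$, for $d\le t\le p+18$, as letter $t-d$ of the second run.

Index a window $W$ so that its center has index $c=\lfloor(p+18)/2\rfloor$. Its indices cover $[0,p+18]$, and $d\le c\le p+18$. Set

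$$\begin{aligned}
\alpha(W)&=\big|\{t\in[0,p+18]:W_t\ne U_t\}\big|,\\
\beta(W)&=\big|\{t\in[d,p+18]:W_t\notin\{U_t,V_t\}\}\big|,
\end{aligned}$$

and let $\gamma(W)$ be $1$ if $W_d=\star_j$ and $0$ otherwise. Define

$$P=\{\alpha=0\},\qquad Q=\{\beta=0,\ \gamma=1\}.$$

*Property 1.* The functions $\alpha,\beta,\gamma$ are filters. With $K=p+19$, the sets $P$, $Q$ and $P\cup Q$ are defined by

$$\tfrac12-\alpha,\qquad \gamma-\beta-\tfrac12,\qquad \tfrac12+K\gamma-\alpha-(K+1)\beta .$$

To check the third filter, note that $0\le\alpha\le K$ and that $\alpha=0$ implies $\beta=0$. If $\beta\ge1$, the filter is negative. If $\beta=0$, it is positive exactly when $\gamma=1$ or $\alpha=0$.

*Property 2.* The window centered on letter $c$ of the first run lies in $P$. The window centered on letter $c-d$ of the second run lies in $Q$.

*Property 3.* A window in $P$ contains the $i$-marker $U_0\cdots U_9$. Let $W\in Q$ be a window of a well-formed string, and consider the stretch $W_d\cdots W_{p+18}$. If all its letters have color $j$, it begins with a $j$-marker.

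Otherwise every run of the stretch has a colored neighbor within it, and so has length at most 9 by (W2). Let $t_0<\dots<t_l$ be the indices $t\in[d,p+17]$ at which $W_t$ and $W_{t+1}$ differ in color. Then $t_0\le d+8$ and $t_l\ge p+9$. It follows that $l\ge1$ and $t_{l-1}\ge p$.

Each letter $W_t$ of the stretch is $U_t$ or $V_t$, according to its color. Hence its view comes from $x$ or from $y'_t=y_{t-d}$. For $0\le h\le l-2$, condition (W3) says that the scanner on these two tracks reads $(t_h,t_{h+1}]$ without failing, passing from state $t_{h+1}-t_h$ to state $t_{h+2}-t_{h+1}$. These passes join into a successful pass from time $t_0+1\le d+9$ through time $t_{l-1}\ge p$. This contradicts Lemma A.1.

*Number of pairs.* A star at a position $t\in[1,p+18]$ of either run would require fillers throughout $[t-20,t+10]$. This is impossible, since that interval meets $[11,p-1]$. The pair $(P,Q)$ is therefore determined by $i,j,p,d$ and the values of $x,y$ on $[p,p+38]$. There are $O(e_T|\Gamma|^{78})$ possibilities. ∎

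*Proof of Theorem 5.2.* For each factor $f$ forbidden by well-formedness, let $H_f$ be the halfspace that matches $f$ with one of its non-padding symbols at the center. Let $\mathcal P$ collect the pairs that Lemma C.1 gives when one color is in $\{1,2\}$ and the other is in $\{3,4\}$. Consider

$$\frac12-\sum_f[H_f]-\sum_{(P,Q)\in\mathcal P}\big([P]+[Q]-[P\cup Q]\big).$$

By (2), every summand is $0$ or $1$. On $L_M$, all of them vanish, by well-formedness and property 3. A string outside $L_M$ is either ill formed, or well formed with markers from both groups. Some summand is then $1$, by the choice of $H_f$ or by property 2.

The expression is thus $\frac12$ on $L_M$ and at most $-\frac12$ elsewhere. The proof of Lemma 2.1 turns it into a CNN acceptor with one filter per halfspace. ∎

## D Binary Alphabet Lemmas

Write $\Sigma_M=\{a_1,\dots,a_s\}$ and $\ell=s+3$. Call $01^\ell0$ a *header*, and encode letters by the blocks

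$$\kappa(a_h)=01^\ell0\;0^{h-1}10^{s-h}.$$

Each block has length $2\ell-1$. In an encoded string, every maximal sequence of ones has length $1$ or $\ell$. The long sequences are separated by gaps of length $\ell-1$, and headers occur only at the starts of blocks.

**Definition D.1 (Binary language).** A binary string is well formed if it meets three conditions.

- **(B1)** Any $s$ bits directly following a header contain exactly one $1$.
- **(B2)** It has no factor $\kappa(f)$ where $f$ consists of colored letters and is a factor forbidden by (W1)–(W3).
- **(B3)** The code of ten letters of one color is directly followed by the code of another letter of that color, unless the tenth has view $\bot^{41}$.

A binary $i$-marker is the code of an $i$-marker. We define $L'_M$ from these notions as in Definition 4.4.

These conditions forbid finitely many factors, so $L'_M$ is a union of two strictly local languages computable from $M$. If $w$ is well formed, then so is $\kappa(w)$, and the two strings have markers of the same colors.

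Fix a width $r$. Let $\mathcal U'_{i,n}$ consist of the length-$r$ factors of $\kappa(Z_{i,n})$ that overlap the block of the star. Choose one such occurrence of each factor $U$, and let $\pi(U)$ be the index of the star among the blocks that this occurrence meets. Call a binary string *harmless* if it contains no header, or if it is a factor of $\kappa(C)$ for some harmless $C$ over $\Sigma_M$.

**Lemma D.1 (Binary crossing).** *Lemma B.1 holds for $U\in\mathcal U'_{i,n}$ and $V\in\mathcal U'_{j,n'}$, with harmless binary strings.*

*Proof.* Suppose first that $U,V$ begin at the same offset within a block. They are then cut at the same places from the codes of two starred factors of a common length $r'\le r$. A harmless crossing of those factors gives one of $U,V$. The claim follows from Lemma B.1 at length $r'$.

Suppose now that the offsets differ, so that no long sequence of ones in one encoding coincides with one in the other. The bitwise AND and OR of $U,V$ form a crossing. The AND cannot contain $\ell$ consecutive ones, so it has no header.

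If the OR had a header, its $\ell$ ones would meet a long sequence from each encoding, since the gaps have length $\ell-1$. The two flanking zeros would force both sequences to occupy exactly these $\ell$ positions. This is impossible, so both strings of the crossing are harmless. ∎

*Proof of Theorem 5.3.* For the lower bounds, we build the test family of Appendix B from the pieces $\kappa(R_i)$ and $\kappa(R_i^\star)$, with the spacer $\kappa(\diamond)^r$. We also give each harmless binary string $B$ of length $r$ a piece of $w_\emptyset$. If $B$ has no header, this piece is $1^{\ell+1}B1^{\ell+1}$. Otherwise it is a string $\kappa(C)$ containing $B$, with $C$ harmless.

Pieces of the first kind create no headers, including at their boundaries. Thus $w_S$ is well formed and has markers of exactly the colors in $S$. Its windows are those of $w_\emptyset$ together with $\bigcup_{i\in S}\mathcal U'_{i,n}$. The rest of the proof of Theorem 5.1 applies with Lemma D.1 in place of Lemma B.1.

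For the converse, suppose that $T<\infty$. Take a well-formed binary string with markers of colors $i\ne j$, and extend each marker to the right by codes of its color for as long as possible. By (B2) and (B3), the decoded letters satisfy (W1) and end with view $\bot^{41}$. We can therefore define $p,d,c,U,V$ as in Lemma C.1.

Use windows of radius $(2\ell-1)(k+1)$, with $k$ as in Appendix C, centered on the first bit of block $c$. Let $\alpha$ count the bits of blocks $0,\dots,p+18$ that differ from $\kappa(U)$. Let $\beta$ count the bits of blocks $d,\dots,p+18$ that differ from both $\kappa(U)$ and $\kappa(V)$. Let $\gamma$ be the bit of block $d$ that represents $\star_j$. With $K=(2\ell-1)(p+19)$, the same definitions and filters give properties 1 and 2.

For property 3, a window in $P$ again contains an $i$-marker. Consider a window in $Q$ of a well-formed string. Since $\beta=0$, each block $t\in[d,p+18]$ begins with a header. By (B1), the remainder of the block contains exactly one $1$, and $\beta=0$ forces the block to be $\kappa(U_t)$ or $\kappa(V_t)$. Since $\gamma=1$, block $d$ is $\kappa(\star_j)$.

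By (B2), the decoded stretch has no forbidden factor of colored letters. These are the only factors used in the proof of property 3, so the stretch begins with a $j$-marker. There are finitely many pairs $(P,Q)$ at this width. The expression in the proof of Theorem 5.2, with the factors forbidden by (B1)–(B3), now shows that $L'_M\in L(\mathrm{CNN})$. ∎
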